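# Sharp lower bounds for coherent estimation of intermediate expectiles and expected shortfall under heavy tails

Claude

*Autonomous unpublished manuscript*

**Abstract**

High expectiles are used as risk measures because they are coherent. The sample expectile keeps this property as a function of the data, but extreme-value estimators can be more accurate. We show that such a gain cannot be had coherently. We work with independent observations and intermediate levels. We consider all permutation invariant, positively homogeneous and subadditive estimators that are consistent for shifted Pareto laws with tail index $\gamma$ in an open subinterval of $(0,1)$. We bound their limit distributions from below at every Pareto-type law with index in that interval, provided the law is bounded below, or it has a finite mean and the estimator is monotone. The bound is Gaussian and holds in the dispersive order for $\gamma\le1/2$. It is stable and holds in the convex order for $\gamma>1/2$. No regularity of the estimator is assumed, so superefficiency is excluded as well. When the left tail has a finite second moment, the sample expectile attains the bound and is, up to centering, asymptotically the only estimator to do so. Thus neither its variance $2\gamma^3/(1-2\gamma)$ nor the restriction $\gamma<1/2$ on the usual rate can be improved in this class. We also solve the problem for other tail risk measures. For the expectile-based expected shortfall, this yields a new and optimal coherent estimator.

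**Key words:** Coherent estimation; Dispersive order; Expected shortfall; Expectiles; Heavy tails; Lower bounds; Subadditivity.

## 1 Introduction

The capital that an institution holds is computed from data. If diversification is to be rewarded, the formula applied to the data must therefore be subadditive. Coherence of the population risk measure, in the sense of Artzner *et al.* (1999), does not guarantee this.

Daouia, Girard and Stupfler (2015), hereafter DGS, proposed two estimators of the expectile $\xi_{\tau_n}$ of a heavy-tailed loss at an intermediate level, where $\tau_n\to1$ and $k=n(1-\tau_n)\to\infty$. The least asymmetrically weighted squares (LAWS) estimator is the expectile of the empirical distribution, and so it is coherent. Its relative error is of order $k^{-1/2}$, with asymptotic variance $2\gamma^3/(1-2\gamma)$, but only for tail indices $\gamma<1/2$. Their indirect estimator is built on a quantile and an estimated tail index. Under bias conditions it keeps the rate $k^{-1/2}$ for all $\gamma<1$. Later work reduced the variance by combining the two approaches [Daouia *et al.* (2021)]. In an exact Pareto model one can do much better still, since $\gamma$ is then estimable at rate $n^{-1/2}$.

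We ask how much of this improvement is available to an estimator that remains coherent, and we find that none is. This holds even if the estimator only has to be consistent for shifted Pareto laws with $\gamma$ in an arbitrarily short known interval. The reason is that consistency at neighbouring indices fixes the logarithmic mean depth at which a subadditive estimator reads the ordered sample. Given that mean, it is best to use a single depth, and LAWS does exactly this.

The closest work is that of Aichele *et al.* (2025). They introduce coherent risk estimators and represent the permutation invariant ones as suprema of L-statistics, in the spirit of Kusuoka (2001). They also show numerically that a generalized Pareto estimator of expected shortfall violates subadditivity. Their consistency theory concerns a fixed risk measure [see also Kania (2026)]. Cont *et al.* (2010) found a conflict between subadditivity and qualitative robustness. We know of no earlier bound on the limit distributions of coherent estimators at levels tending to one.

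Minimax bounds in extreme-value theory, such as those of Drees (2001), come from uncertainty about the shape of the tail. Ours persist in a parametric model and hold at each single distribution. Their Gaussian form is a spread inequality in the sense of Klaassen (1989), and the last step of its proof is a Neyman–Pearson argument of the kind used by Bahadur (1964). The limit laws themselves are those of sums of extreme values [Csörgő and Mason (1986)]. Stable limits for expectiles of fixed level are due to Holzmann and Klar (2016).

Section 2 defines the class of estimators. Section 3 gives the lower bound and applies it to expectiles. Section 4 attains the bound for general targets and treats the expectile-based expected shortfall. Section 5 concludes, and all proofs are in the Appendix.

## 2 Setting and basic properties

Let $Y_1,\dots,Y_n$ be independent copies of a loss $Y$ with distribution function $F$, and put $Q(u)=F^{-1}(1-u)$. We say that $Y$ is of Pareto type with index $\gamma$ if $Q$ is regularly varying at $0$ with index $-\gamma$. Throughout,
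$$p=1-\tau_n\to0,\qquad k=np\to\infty,\qquad q=Q(p).$$

We call an estimator $T_n:\mathbb R^n\to\mathbb R$ *sublinear* if it is invariant under permutations of the data and
$$T_n(x+y)\le T_n(x)+T_n(y),\qquad T_n(\lambda y)=\lambda T_n(y)\quad(\lambda\ge0).$$
It is *coherent* if it is also monotone and translation equivariant. Without an argument, $T_n$ stands for $T_n(Y_1,\dots,Y_n)$.

The risk measures studied by DGS are all asymptotically equivalent to $c(\gamma)q$ for some function $c$. We therefore fix an open interval $I\subset(0,1)$ and a differentiable function $c:I\to(0,\infty)$. With $V_1,V_2,\dots$ independent and uniform on $(0,1)$, our only statistical requirement is consistency for shifted Pareto laws:

**$\mathcal P(c,I)$** For all $g\in I$ and $b\in\mathbb R$, $\ p^g\,T_n(b+V_1^{-g},\dots,b+V_n^{-g})\xrightarrow{\mathbb P}c(g)$.

No rate or uniformity is required. For coherent estimators it suffices to check $b=0$. The estimators will be evaluated at any distribution satisfying the next condition.

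**$\mathcal D(I)$** The loss $Y$ is of Pareto type with index $\gamma\in I$. Either $Y$ is bounded below, or $\mathbb E|Y|<\infty$ and every $T_n$ is monotone.

For $g\in I$, define
$$\Lambda(g)=\log\{(1-g)c(g)\},\qquad s(g)=e^{-\Lambda'(g)},\qquad w(g)=e^{\Lambda(g)}s(g)^g. \tag{1}$$
We write $s=s(\gamma)$, $w=w(\gamma)$ and $\kappa=w/s$. Table 1 lists these constants for the expectile, the quantile-based expected shortfall QES, and the expectile-based expected shortfall $\mathrm{XES}(\tau)=\mathbb E[Y\mid Y>\xi_\tau]$. The values of $c$ come from Bellini *et al.* (2014) and Proposition 2 of DGS.

| Target | $c(\gamma)$ | $s(\gamma)$ | $w(\gamma)$ |
|---|---|---|---|
| Expectile | $(\gamma^{-1}-1)^{-\gamma}$ | $\gamma^{-1}-1$ | $1-\gamma$ |
| QES | $(1-\gamma)^{-1}$ | $1$ | $1$ |
| XES | $(1-\gamma)^{-1}(\gamma^{-1}-1)^{-\gamma}$ | $(\gamma^{-1}-1)e^{-1/(1-\gamma)}$ | $e^{-\gamma/(1-\gamma)}$ |

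Table 1: *The constants in (1) for three targets.*

**Proposition 1.** *Let $(T_n)$ be sublinear and satisfy $\mathcal P(c,I)$. Then $\Lambda$ is convex on $I$, and $T_n/q\xrightarrow{\mathbb P}c(\gamma)$ whenever $\mathcal D(I)$ holds.*

The scale of the smallest possible error will turn out to be
$$\delta_n=\frac{\kappa\sigma_n}{k},\qquad\text{where}\quad
\sigma_n^2=\begin{cases}n\displaystyle\int_{1/n}^{sp}\{Q(u)-Q(sp)\}^2du,&\gamma\le1/2,\\[2mm] Q(1/n)^2,&\gamma>1/2.\end{cases}$$
For $\gamma<1/2$, regular variation gives
$$\frac{k\,\delta_n^2}{\{c(\gamma)q\}^2}\to\frac{2\gamma^2(1-\gamma)}{(1-2\gamma)\,s}. \tag{2}$$
For an exact Pareto law, $\delta_n/q$ is of order $\sqrt{(\log k)/k}$ if $\gamma=1/2$, and of order $k^{\gamma-1}$ if $\gamma>1/2$.

Finally, put
$$\mathbb G_n(x)=\sum_{i=1}^n\{(Y_i-x)_+-\mathbb E(Y-x)_+\},\qquad Z_n=\frac{\mathbb G_n(Q(sp))}{\sigma_n}.$$
By Lemma 1 in the Appendix, $Z_n\xrightarrow{d}Z$. Here $Z$ is standard Gaussian for $\gamma\le1/2$. For $\gamma>1/2$ it is the centered stable variable with
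$$\log\mathbb Ee^{itZ}=\int_0^\infty\left(e^{itu^{-\gamma}}-1-itu^{-\gamma}\right)du .$$

## 3 Coherent estimation of the expectile-VaR

### 3.1 A general lower bound

Our main result allows an arbitrary centering, so it is unaffected by bias. Let $\Phi$ be the standard Gaussian distribution function.

**Theorem 1.** *Let $(T_n)$ be sublinear, and assume $\mathcal P(c,I)$ and $\mathcal D(I)$. Let $(b_n)$ be any real sequence. Suppose that, along a subsequence,*
$$W_n:=(T_n-b_n)/\delta_n\xrightarrow{d}W$$
*for a real random variable $W$ with distribution function $F_W$.*

*(i) Either $\mathbb E|W|=\infty$, or $\mathbb E\phi(W-\mathbb EW)\ge\mathbb E\phi(Z)$ for every convex $\phi:\mathbb R\to\mathbb R$.*

*(ii) If $\gamma\le1/2$, then for all $0<u<v<1$,*
$$F_W^{-1}(v)-F_W^{-1}(u)\ge\Phi^{-1}(v)-\Phi^{-1}(u).$$

*(iii) If $W$ has the law of $Z+\mu$ for a constant $\mu$, then $W_n=Z_n+\mu+o_{\mathbb P}(1)$ along the subsequence.*

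In particular $W$ is never constant, so the error is not $o_{\mathbb P}(\delta_n)$ along any subsequence.

The theorem also gives a risk bound that does not presuppose a limit law. If $\ell\ge0$ is convex and tends to infinity at $\pm\infty$, then
$$\liminf_{n\to\infty}\mathbb E\,\ell\left(\frac{T_n-b_n}{\delta_n}\right)\ge\inf_{x\in\mathbb R}\mathbb E\,\ell(Z+x).$$
Indeed, a subsequence with bounded risk is tight. Its limit points are integrable by Fatou's lemma, and (i) applies to them.

### 3.2 Optimality of asymmetric least squares

In this subsection $c(g)=(g^{-1}-1)^{-g}$, so that $\kappa=\gamma$. The LAWS estimator $\widetilde\xi_{\tau_n}$ is coherent once $\tau_n\ge1/2$. For $\gamma<1/2$, the following expansion corresponds to Theorem 2 of DGS.

**Proposition 2.** *If $Y$ is of Pareto type with $0<\gamma<1$ and $\mathbb EY_-^2<\infty$, then*
$$(\widetilde\xi_{\tau_n}-\xi_{\tau_n})/\delta_n=Z_n+o_{\mathbb P}(1).$$

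Since $\delta_n=o(q)$, LAWS satisfies $\mathcal P(c,(0,1))$, and it attains the bound of Theorem 1 for every tail index in $(0,1)$.

**Corollary 1.** *Let $(T_n)$ be sublinear, and assume $\mathcal D(I)$ and $\mathcal P(c,I)$ with $c(g)=(g^{-1}-1)^{-g}$.*

*(i) If $\gamma<1/2$ and $\sqrt k\,(T_n/\xi_{\tau_n}-1)\xrightarrow{d}\mathcal N(\mu,v)$, then*
$$v\ge\frac{2\gamma^3}{1-2\gamma}.$$
*If equality holds and $\mathbb EY_-^2<\infty$, then $\sqrt k\,(T_n-\widetilde\xi_{\tau_n})/\xi_{\tau_n}\xrightarrow{\mathbb P}\mu$.*

*(ii) If $\gamma\ge1/2$, then $\sqrt k\,(T_n/\xi_{\tau_n}-1)$ has no tight subsequence.*

For comparison, the indirect estimator of DGS, with the Hill estimator on the top $\lfloor k\rfloor$ observations, has asymptotic variance $\gamma^2\{1+m(\gamma)^2\}$, where $m(\gamma)=(1-\gamma)^{-1}-\log(\gamma^{-1}-1)$. At the value $\gamma=0.36$ found in their insurance application this is $0.256$, against $0.333$ for LAWS. Corollary 1 shows that no coherent modification of the indirect estimator can keep this advantage and remain consistent at nearby indices. Nor can it keep the rate $\sqrt k$ when $\gamma\ge1/2$.

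### 3.3 The role of the assumptions

Consistency at a single index would not be enough. If $\gamma$ is known, a multiple of the mean of the top $\lfloor Mk\rfloor$ observations is sublinear and consistent. For $\gamma<1/2$ its asymptotic variance is proportional to $1/M$.

The second sentence of $\mathcal D(I)$ cannot be deleted either. Consider the sublinear estimator
$$T_n(y)=\max\left\{(1-k^{-1/4})\,\widetilde\xi_{\tau_n}(y),\ \tfrac12\big[\widetilde\xi_{\tau_n}(y)+\widetilde\xi_{\tau_n}(-y)\big]\right\}.$$
For shifted Pareto data the first term is the larger with probability tending to one, so $\mathcal P(c,(0,1))$ holds. For Student data with $\gamma<1/2$ the second term prevails. It averages two asymptotically independent estimators, one from each tail, and so halves the variance.

## 4 Coherent estimation of the expected shortfall

### 4.1 Attaining the bound for a general target

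Put $\mathrm{ES}_u(F)=u^{-1}\int_0^uQ$ for $0<u<1$, and $\mathrm{ES}_u(F)=\mathbb EY$ for $u\ge1$. Define
$$R_p(F)=\sup_{g\in I}\left\{w(g)\,\mathrm{ES}_{s(g)p}(F)+(1-w(g))\,\mathbb EY\right\}. \tag{3}$$
This form is modelled on the Kusuoka representation of expectiles [Delbaen (2013)]. Let $\widehat F_n$ be the empirical distribution function.

**Theorem 2.** *Assume that $\Lambda$ is convex on $I$. Then $R_p(\widehat F_n)$ is sublinear and satisfies $\mathcal P(c,I)$. It is coherent if $w(g)\le1$ on $I$. If $Y$ is of Pareto type with $\gamma\in I$ and $\mathbb EY_-^2<\infty$, then $R_p(F)/q\to c(\gamma)$ and*
$$\{R_p(\widehat F_n)-R_p(F)\}/\delta_n=Z_n+o_{\mathbb P}(1).$$

Together with Proposition 1, this shows that a sublinear sequence satisfying $\mathcal P(c,I)$ exists if and only if $(1-g)c(g)$ is log-convex on $I$. Whenever one exists, Theorem 1 is sharp, and a single estimator attains it for all $\gamma\in I$. For QES this estimator is the empirical expected shortfall.

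### 4.2 The expectile-based expected shortfall

For XES and $I=(0,1)$, formula (3) becomes the coherent risk measure
$$R_p(F)=\sup_{0<x<1}\left\{x\,\mathrm{ES}_{px/(e\log(1/x))}(F)+(1-x)\,\mathbb EY\right\}. \tag{4}$$
Its empirical version needs no tail-index estimate and no tuning parameter. To center it at XES we use the second-order condition $\mathcal C_2(\gamma,\rho,A)$ of DGS. This requires $\rho\le0$ and a function $A$ of constant sign, tending to $0$, such that
$$\lim_{u\downarrow0}\frac{Q(u/x)/Q(u)-x^\gamma}{A(1/u)}=x^\gamma\,\frac{x^\rho-1}{\rho}\qquad(x>0),$$
where the last fraction is $\log x$ if $\rho=0$.

**Corollary 2.** *Assume that $F$ is strictly increasing, that $\mathbb EY_-^2<\infty$, and that $\mathcal C_2(\gamma,\rho,A)$ holds with $0<\gamma<1/2$. If $\sqrt k\,\{|A(1/p)|+1/q\}\to0$, then the estimator given by (4) satisfies*
$$\sqrt k\left(\frac{R_p(\widehat F_n)}{\mathrm{XES}(\tau_n)}-1\right)\xrightarrow{d}\mathcal N\left(0,\ \frac{2\gamma^3}{1-2\gamma}\,e^{1/(1-\gamma)}\right).$$
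*No coherent estimator that is consistent for XES at all Pareto laws with index near $\gamma$ has a Gaussian limit with smaller variance.*

Daouia *et al.* (2020) study the coherent measure $p^{-1}\int_{\tau_n}^1\xi_t\,dt$, which has the same function $c$ as XES. Its empirical version has asymptotic variance $2\gamma^3(1-\gamma)(3-4\gamma)/(1-2\gamma)^3$. The ratio of this variance to the optimal one is
$$\frac{(1-\gamma)(3-4\gamma)}{(1-2\gamma)^2}\,e^{-1/(1-\gamma)}.$$
It tends to $3/e$ as $\gamma\downarrow0$, equals $2.67$ at $\gamma=0.36$, and tends to infinity as $\gamma\uparrow1/2$. Evaluating a coherent risk measure at the empirical distribution is therefore not optimal in general, although it is optimal for the expectile.

## 5 Conclusion

At intermediate levels, the direct estimator of DGS cannot be improved to first order by any coherent estimator that is consistent for Pareto laws with nearby tail indices. This applies to its rate and to the spread of its limit law, for every $\gamma\in(0,1)$, when the left tail has a finite second moment. For the expectile-based expected shortfall, the same role is played by the empirical version of (4).

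We have not proved the dispersive inequality for $\gamma>1/2$, where we obtain the convex order only. Dependent data, and estimators that are convex but not positively homogeneous, are also outside our results.

## Appendix

We take $Y_i=Q(V_i)$ and let $U_1<\dots<U_n$ be the ordered $V_i$. The decreasing rearrangement of a vector $y$ is $y^\downarrow$, so that $Y_i^\downarrow=Q(U_i)$, and its mean is $\bar y$. "With high probability" means with probability tending to one. We use Karamata's theorem, Potter's bounds and the uniform convergence theorem freely [de Haan and Ferreira (2006, Appendix B)].

**Lemma 1.** *Let $Y$ be of Pareto type with $0<\gamma<1$.*

*(a) We have $q\sqrt k=O(\sigma_n)$ and $\sigma_n=o(kq)$. If $\gamma\ge1/2$, then $q\sqrt k=o(\sigma_n)$. If $\gamma\le1/2$, then $Q(1/n)=o(\sigma_n)$.*

*(b) $Z_n\xrightarrow{d}Z$.*

*(c) If $\varepsilon_n\to0$, then $\mathbb G_n(x)=\sigma_n\{Z_n+o_{\mathbb P}(1)\}$ uniformly in $|x-Q(sp)|\le\varepsilon_nq$.*

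*(d) If $\mathbb EY_-^2<\infty$, then $k(\bar Y-\mathbb EY)=o_{\mathbb P}(\sigma_n)$.*

**Proof of Lemma 1.** (a) For $\gamma>1/2$, use Potter's bounds. For $\gamma\le1/2$,
$$\frac{\sigma_n^2}{kq^2}=\int_{1/k}^s\left(\frac{Q(pu)-Q(ps)}q\right)^2du .$$
If $\gamma<1/2$, dominated convergence gives the limit $2\gamma^2s^{1-2\gamma}/\{(1-\gamma)(1-2\gamma)\}$, which also proves (2). If $\gamma=1/2$, the integral tends to infinity by Fatou's lemma, and it is $o(k)$ by Potter's bounds. In both cases, substituting $u=v/n$ in the definition of $\sigma_n^2$ and applying Fatou's lemma gives
$$\liminf\sigma_n^2/Q(1/n)^2\ge\int_1^\infty v^{-2\gamma}dv=\infty.$$

(b) For $\gamma\le1/2$, put $\psi(u)=\{Q(u)-Q(sp)\}\mathbb 1\{1/n<u\le sp\}$. Then
$$\sup\psi=o(\sigma_n),\quad n\!\int\!\psi^2=\sigma_n^2,\quad\int\!\psi=O(pq),\quad n\Big(\int\!\psi\Big)^2=o(\sigma_n^2).$$
Since $n\int_0^{1/n}Q=O(Q(1/n))=o(\sigma_n)$, we have
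$$Z_n=\sigma_n^{-1}\sum_{i=1}^n\Big\{\psi(V_i)-\int\psi\Big\}+o_{\mathbb P}(1), \tag{A.1}$$
and Lindeberg's theorem applies.

For $\gamma>1/2$, let $v\to0$ with $nv\to\infty$. The variance of $\mathbb G_n(0)-\mathbb G_n(Q(v))$ is at most $n\mathbb E\min\{Y_+,Q(v)\}^2=O(nvQ(v)^2)$. Potter's bounds then give
$$\sqrt{nv}\,Q(v)=o(\sigma_n),\qquad\mathbb G_n(Q(v))=\mathbb G_n(0)+o_{\mathbb P}(\sigma_n). \tag{A.2}$$
Take $v=sp$, and note that $\mathbb G_n(0)/Q(1/n)\xrightarrow{d}Z$ by the classical stable limit theorem.

(c) The supremum of $|\mathbb G_n(x)-\sigma_nZ_n|$ is at most the integral of $|\#\{i:Y_i>x\}-n\mathbb P(Y>x)|$ over the stated interval. This integral has expectation $O(\varepsilon_nq\sqrt k)=o(\sigma_n)$.

(d) Write $Y_i=(Y_i-Q(sp))_++\min\{Y_i,Q(sp)\}$. This gives $n(\bar Y-\mathbb EY)=O_{\mathbb P}(\sigma_n+q\sqrt n)$. Multiply by $p$ and use (a). ■

Recall that $\max_i nU_i/i$ and $\max_i i/(nU_i)$ are $O_{\mathbb P}(1)$ [Shorack and Wellner (1986, Chapter 10)]. For $0<\eta<\min(\gamma,1-\gamma)$, put $\omega(t)=t^{-\gamma}(t^\eta+t^{-\eta})$. Potter's bounds yield
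$$\sup_{0<t<1/p}\frac{\max\{Q(pt),1\}}{q\,\omega(t)}=O(1),\qquad\max_{i\le n}\frac{\max\{Y_i^\downarrow,1\}}{q\,\omega(i/k)}=O_{\mathbb P}(1). \tag{A.3}$$
Moreover, locally uniformly in $t\in(0,\infty)$,
$$Q(pt)/q\to t^{-\gamma},\qquad Y^\downarrow_{\lceil kt\rceil}/q\xrightarrow{\mathbb P}t^{-\gamma}. \tag{A.4}$$
For $1\le j<n$, set
$$t_j=\frac jk,\qquad B_j(y)=\frac1k\sum_{i\le j}(y_i^\downarrow-\bar y)\ge0,\qquad\beta_j=\frac{B_j(Y_1,\dots,Y_n)}{q\,(1-j/n)\,t_j^{1-\gamma}}.$$

**Lemma 2.** *Let $Y$ be bounded below and of Pareto type with $0<\gamma<1$.*

*(a) For each $M>1$, $\beta_j\xrightarrow{\mathbb P}(1-\gamma)^{-1}$ uniformly in $t_j\in[1/M,M]$.*

*(b) For all small $\eta>0$, $\max_j\beta_j/(t_j^\eta+t_j^{-\eta})=O_{\mathbb P}(1)$.*

*(c) If $Q(u)=u^{-\gamma}$, then $\max_j1/\beta_j=O_{\mathbb P}(1)$.*

**Proof of Lemma 2.** A shift leaves $B_j$ unchanged and multiplies $q$ by $1+o(1)$, so we may assume $Y\ge1$. By (A.3),
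$$\frac1{kq}\sum_{i\le j}Y_i^\downarrow\le O_{\mathbb P}(1)\,\frac jk\,\omega\Big(\frac jk\Big)\quad\text{uniformly in }j\le n. \tag{A.5}$$
This controls the terms with $i\le\varepsilon k$ for small $\varepsilon$, and (a) then follows from (A.4) and $\bar Y/q\xrightarrow{\mathbb P}0$.

Inequality (A.5) gives (b) for $j\le n/2$. For $j>n/2$, use $kB_j=\sum_{i>j}(\bar Y-Y_i^\downarrow)\le(1-j/n)\sum_{i\le n}Y_i$, followed by (A.5) with $j=n$.

In (c), $\beta_j=kB_j/\{j(j/n)^{-\gamma}(1-j/n)\}$. Work on the event where $\bar Y\le C$ and $U_i\le Ci/n$ for all $i$. Its probability is close to one for large $C$. Define $\theta\in(0,1)$ by $(C\theta)^{-\gamma}=2C$, and let $j_0=\lfloor\theta n\rfloor$. For $j\le j_0$,
$$kB_j\ge j\{(Cj/n)^{-\gamma}-C\}\ge\tfrac12\,j\,(Cj/n)^{-\gamma},$$
so $\beta_j\ge C^{-\gamma}/2$. The sequence $B_j$ is concave in $j$ and vanishes at $j=n$. For $j>j_0$ we thus have $kB_j\ge(1-j/n)kB_{j_0}\ge(1-j/n)Cj_0$, whence $\beta_j\ge Cj_0/n$. ■

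We now describe the estimators. A sublinear $T_n$ is the support function of a compact, permutation invariant convex set. Let $\mathcal A_n$ consist of the nonincreasing vectors in this set. By the rearrangement inequality,
$$T_n(y)=\max_{a\in\mathcal A_n}\langle a,y^\downarrow\rangle,$$
as in Aichele *et al.* (2025). If $T_n$ is monotone, these vectors are nonnegative. For $a\in\mathcal A_n$, put
$$\Sigma(a)=\sum_{i\le n}a_i,\qquad\lambda_j=k(a_j-a_{j+1})\ge0,\qquad L_g(a)=\sum_{j<n}\lambda_j(1-j/n)\,t_j^{1-g}.$$
Summation by parts gives
$$\langle a,y^\downarrow\rangle=\Sigma(a)\,\bar y+\sum_{j<n}\lambda_jB_j(y). \tag{A.6}$$

**Lemma 3.** *Let $(T_n)$ be sublinear and satisfy $\mathcal P(c,I)$. For every $g\in I$,*
$$\sup_{\mathcal A_n}|\Sigma(a)|=O(p^{-g}),\qquad\sup_{\mathcal A_n}L_g(a)\to e^{\Lambda(g)}.$$
*Under $\mathcal D(I)$, moreover,*
$$\sup_{\mathcal A_n}\left|\frac{\langle a,Y^\downarrow\rangle}q-\frac{L_\gamma(a)}{1-\gamma}\right|\xrightarrow{\mathbb P}0. \tag{A.7}$$

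**Proof of Lemma 3.** Apply $\mathcal P(c,I)$ with the two shifts $b=-(1-g)^{-1}\pm1$. The corresponding sample means tend to $\pm1$. For a given $a$, use (A.6) with the shift for which this sign matches that of $\Sigma(a)$. With high probability we obtain, simultaneously for all $a\in\mathcal A_n$,
$$\tfrac12|\Sigma(a)|+p^{-g}\big(\min_j\beta_j\big)L_g(a)\le2c(g)p^{-g},$$
where the $\beta_j$ are those of the Pareto sample. The quantities $\Sigma(a)$ and $L_g(a)$ are not random. Lemma 2(c) therefore gives $\sup|\Sigma(a)|=O(p^{-g})$ and $\sup L_g(a)=O(1)$.

Now assume $\mathcal D(I)$. Choosing $g<\gamma$ shows that $\sup|\Sigma(a)|=o(q)$. Suppose first that $Y$ is bounded below, and take a small $\eta>0$ with $\gamma\pm2\eta\in I$. By (A.6) and Lemma 2(b), the absolute difference in (A.7) is at most
$$\frac{|\Sigma(a)\bar Y|}q+L_\gamma(a)\max_{1/M\le t_j\le M}\left|\beta_j-\frac1{1-\gamma}\right|+O_{\mathbb P}(1)\,M^{-\eta}\{L_{\gamma-2\eta}(a)+L_{\gamma+2\eta}(a)\}.$$
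The $O_{\mathbb P}(1)$ factor depends on neither $a$ nor $M$. Letting $n\to\infty$ and then $M\to\infty$ proves (A.7).

In the monotone case, apply this to $Y_+$. The vector $a$ is nonnegative and nonincreasing, while $(Y^\downarrow)_-$ is nondecreasing. Chebyshev's sum inequality gives
$$0\le\langle a,(Y^\downarrow)_-\rangle\le\Sigma(a)\,n^{-1}\sum_i(Y_i)_-=o_{\mathbb P}(q)$$
uniformly in $a$, so (A.7) holds again.

Finally, apply (A.7) to the Pareto law of index $g$ and maximize over $a$. By $\mathcal P(c,I)$, $\sup L_g(a)\to(1-g)c(g)$. ■

**Proof of Proposition 1.** By Hölder's inequality, $g\mapsto\sup_aL_g(a)$ is log-convex, and hence so is its limit $e^{\Lambda}$. Consistency follows on maximizing over $a$ in (A.7). ■

Assume from now on the conditions of Theorem 1. By Lemma 3, there is a deterministic sequence $\varepsilon_n\to0$ such that, with high probability, the maximum defining $T_n$ is attained in the nonrandom set
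$$\mathcal A_n^*=\{a\in\mathcal A_n:\ L_\gamma(a)\ge e^{\Lambda(\gamma)}-\varepsilon_n\}.$$
The next lemma is the key step. It bounds from below the weight that these vectors put on the tail. Let $N=\lfloor n/2\rfloor$.

**Lemma 4.** *(a) $\liminf_n\inf_{\mathcal A_n}ka_N\ge0$.*

*(b) Let $K:(0,\infty)\to(0,\infty)$ be continuous with $K(s)=1$, and suppose that $t^{\gamma-1}K(t)$ is a convex function of $\log t$. For each $\varepsilon>0$ there is an $M$ such that*
$$\liminf_{n\to\infty}\ \inf_{\mathcal A_n^*}\sum_{1/M\le t_j\le M}\lambda_jK(t_j)\ge\kappa-\varepsilon .$$

**Proof of Lemma 4.** (a) Since $t_j\le1/p$,
$$\Sigma(a)-na_N\le\sum_{i<N}(a_i-a_N)=\sum_{j<N}\lambda_jt_j\le2p^{-\gamma}L_\gamma(a).$$
By Lemma 3, $ka_N\ge-O(p^{1-\gamma})$ uniformly in $a$.

(b) Suppose the claim fails for some $\varepsilon$. Then, along a subsequence, there are $M_n\to\infty$ and $a^{(n)}\in\mathcal A_n^*$ for which the sum with $M=M_n$ is below $\kappa-\varepsilon$. Let $\nu_n$ be the measure with mass $e^{-\Lambda(\gamma)}\lambda_j(1-j/n)t_j^{1-\gamma}$ at $t_j$. Its total mass tends to one. For small $\eta$ of either sign, Lemma 3 gives
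$$\limsup_n\int t^\eta\,d\nu_n=\limsup_ne^{-\Lambda(\gamma)}L_{\gamma-\eta}(a^{(n)})\le e^{\Lambda(\gamma-\eta)-\Lambda(\gamma)}.$$
Hence $(\nu_n)$ is tight on $(0,\infty)$. A further subsequence converges weakly to a probability measure $\nu$, which obeys the same moment bounds. Jensen's inequality gives
$$\eta\int\log t\,d\nu\le\Lambda(\gamma-\eta)-\Lambda(\gamma).$$
Dividing by $\eta$ and letting $\eta\to0$ from both sides, we find
$$\int\log t\,d\nu=-\Lambda'(\gamma)=\log s .$$
A second use of Jensen's inequality yields
$$e^{\Lambda(\gamma)}\int t^{\gamma-1}K(t)\,d\nu\ge e^{\Lambda(\gamma)}s^{\gamma-1}=\kappa .$$
On the other hand, the choice of $a^{(n)}$ and weak convergence give $e^{\Lambda(\gamma)}\int_{(1/M,M)}t^{\gamma-1}K(t)\,d\nu\le\kappa-\varepsilon$ for each fixed $M$. Letting $M\to\infty$ produces a contradiction. ■

**Proof of Theorem 1.** Let $T_n^*(y)=\max_{a\in\mathcal A_n^*}\langle a,y^\downarrow\rangle$. Since $T_n=T_n^*$ with high probability, we may define $W_n$ with $T_n^*$ in place of $T_n$. Passing to a further subsequence, assume that $(W_n,Z_n)\xrightarrow{d}(W,Z)$. For (iii), it suffices to show that every such joint limit satisfies $W=Z+\mu$ almost surely.

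*The case $\gamma\le1/2$.* Fix $h>0$. We construct a contiguous alternative that shifts $Z$ by $h$, and we show that it raises the estimator by at least $(h-o_{\mathbb P}(1))\delta_n$.

*Step 1: the alternative.* With $\psi$ as in (A.1), put
$$\chi(u)=\psi(u)-8\Big(\int\psi\Big)\mathbb 1\{1/8<u\le1/4\},\qquad f=1+h\chi/\sigma_n .$$
Then $\int\chi=0$, $\sup|\chi|=o(\sigma_n)$ and $n\int\chi^2\sim\sigma_n^2$. So $f$ is a positive density on $(0,1)$ for large $n$. A Taylor expansion and (A.1) give
$$\sum_{i=1}^n\log f(V_i)=hZ_n-h^2/2+o_{\mathbb P}(1). \tag{A.8}$$
The distribution function $H$ of $f$ satisfies $H(u)\ge u$, with equality outside $(1/n,1/4)$. Set
$$Y_i'=Q(H^{-1}(V_i)),\qquad d(u)=Q(H^{-1}(u))-Q(u).$$
The function $d$ vanishes outside $(1/n,1/4)$, and $0\le d\le Q(1/n)-Q(1/4)=o(\sigma_n)$. The order of the observations is preserved, so $(Y')_i^\downarrow=Y_i^\downarrow+d(U_i)$.

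*Step 2: the increase of the tail sums.* Let $D(x)=\sum_id(V_i)\mathbb 1\{V_i\le x\}$. We have
$$\mathbb ED(1)=\frac{hn}{\sigma_n}\int Q\chi=\frac h{\sigma_n}\{\sigma_n^2+O(kq^2)\}=O(\sigma_n).$$
It follows that $\operatorname{Var}D(x)\le(\sup d)\,\mathbb ED(1)=o(\sigma_n^2)$ uniformly in $x$. For fixed $t>0$ and large $n$,
$$H(tp)-tp=\frac h{\sigma_n}\int_0^{tp}\psi=o(p).$$
A change of variables and the monotonicity of $Q$ then give
$$\mathbb ED(H(tp))=\frac{hn}{\sigma_n}\int_0^{tp}Q\psi-n\int_{tp}^{H(tp)}Q\ \ge\ h\sigma_nK_n(t),$$
where $K_n(t)=n\sigma_n^{-2}\int\{Q-Q(tp)\}_+\,\psi$.

If $\gamma=1/2$, then $|K_n(t)-1|\le n\sigma_n^{-2}|Q(tp)-Q(sp)|\int\psi=O(kq^2/\sigma_n^2)\to0$, and we set $K\equiv1$. If $\gamma<1/2$, dominated convergence gives
$$K_n(t)\to K(t)=\frac{\int_0^{\min(s,t)}(u^{-\gamma}-t^{-\gamma})(u^{-\gamma}-s^{-\gamma})\,du}{\int_0^s(u^{-\gamma}-s^{-\gamma})^2\,du}.$$
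With $z=t/s$, direct integration shows that
$$2\gamma\,z^{\gamma-1}K(t)=\begin{cases}z^{-\gamma}-(1-2\gamma),&z\le1,\\ z^{\gamma-1}-(1-2\gamma)z^{-1},&z\ge1.\end{cases}$$
As functions of $\log z$, both pieces have value $2\gamma$ and slope $-\gamma$ at $z=1$. Their second derivatives are $\gamma^2z^{-\gamma}$ and $(1-\gamma)^2z^{\gamma-1}-(1-2\gamma)z^{-1}$, which are positive on the respective ranges. In both cases, therefore, $K$ satisfies the conditions of Lemma 4(b).

For $t'>t$, with high probability fewer than $t'k$ of the $V_i$ lie below $H(tp)$. On this event,
$$\sum_{i\le t'k}d(U_i)\ge D(H(tp))\ge\sigma_n\{hK(t)-o_{\mathbb P}(1)\}.$$
The partial sums are nondecreasing, and $K$ is continuous and positive. Using finite grids, we deduce that for every $M$,
$$\sum_{i\le j}d(U_i)\ge h\sigma_nK(t_j)\{1-o_{\mathbb P}(1)\}\quad\text{uniformly in }t_j\in[1/M,M]. \tag{A.9}$$

*Step 3: the increase of the estimator.* With high probability $U_N>1/4$, and then
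$$k\sum_{i\le n}a_id(U_i)=\sum_{j<N}\lambda_j\sum_{i\le j}d(U_i)+ka_ND(1).$$
All terms of the double sum are nonnegative, and $0\le D(1)=O_{\mathbb P}(\sigma_n)$. By (A.9) and Lemma 4, the right-hand side is at least $\sigma_n\{h\kappa-o_{\mathbb P}(1)\}$, uniformly over $\mathcal A_n^*$. Hence
$$W_n':=\{T_n^*(Y')-b_n\}/\delta_n\ge W_n+h-o_{\mathbb P}(1). \tag{A.10}$$

*Step 4: the spread of the limit.* By (A.8) and Le Cam's third lemma [van der Vaart (1998, Theorem 6.6)], $W_n'$ converges in distribution to the law $B\mapsto\mathbb E[\mathbb 1_B(W)e^{hZ-h^2/2}]$. Put $\Psi=\Phi^{-1}\circ F_W$, with values in $[-\infty,\infty]$. From (A.10) and the Neyman–Pearson lemma, for every real $x$,
$$1-\Phi(\Psi(x))\le\mathbb E\left[\mathbb 1\{W>x+h\}\,e^{hZ-h^2/2}\right]\le1-\Phi(\Psi(x+h)-h). \tag{A.11}$$
Thus $\Psi(x+h)\le\Psi(x)+h$ for all $x$ and all $h>0$. As $W$ is real-valued, the nondecreasing function $\Psi$ must be finite and $1$-Lipschitz. This proves (ii).

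By (ii), the function $\zeta(z)=F_W^{-1}(\Phi(z))-z$ is nondecreasing, and $W$ has the law of $Z+G$ with $G=\zeta(Z)$. Suppose that $W$ is integrable, and let $\phi$ be convex with a bounded Lipschitz derivative. Since $\mathbb EZ=0$,
$$\mathbb E\phi(W-\mathbb EW)=\mathbb E\phi(Z+G-\mathbb EG)\ge\mathbb E\phi(Z)+\operatorname{Cov}(\phi'(Z),G)\ge\mathbb E\phi(Z). \tag{A.12}$$
The covariance is nonnegative because both variables are nondecreasing functions of $Z$. Such functions $\phi$ approximate each $x\mapsto(x-t)_+$ uniformly. The latter generate the convex order among laws with equal means, so (i) follows.

If $W$ is $\mathcal N(\mu,1)$, then (A.11) is a chain of equalities. By uniqueness in the Neyman–Pearson lemma, the events $\{W>y\}$ and $\{Z>y-\mu\}$ agree almost surely for every $y$. Hence $W=Z+\mu$, which proves (iii).

*The case $\gamma>1/2$.* Let $r=\lfloor\sqrt k\rfloor$ and $v=r/n$. We have $ka_{2r}=ka_N+\sum_{2r\le j<N}\lambda_j$. Lemma 4, with $K\equiv1$, therefore provides numbers $\kappa_n\to\kappa$ such that
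$$ka_i\ge\kappa_n\quad\text{for all }i\le2r\text{ and all }a\in\mathcal A_n^*. \tag{A.13}$$

Let $\mathcal R$ be the $\sigma$-field generated by the variables $\max(V_i,v)$, and let $J=\#\{i:V_i\le v\}$. On an enlarged probability space, the observations with $V_i\le v$ can be written as $Q(v)+X_1,\dots,Q(v)+X_J$. Here $X_1,X_2,\dots$ are independent copies of $Q(vV_1)-Q(v)\ge0$, independent of $\mathcal R$. The other observations are $\mathcal R$-measurable and at most $Q(v)$. By Karamata's theorem, $\mathbb EX_1=O(Q(v))$. By (A.2),
$$S_n:=\frac1{\sigma_n}\Big(\sum_{l\le J}X_l-r\,\mathbb EX_1\Big)=\frac{\mathbb G_n(Q(v))}{\sigma_n}=Z_n+o_{\mathbb P}(1).$$

Put $G_n=W_n-(\kappa_n/\kappa)S_n$. Then $(S_n,G_n)\xrightarrow{d}(Z,G)$, where now $G=W-Z$. Ordering $X_1,\dots,X_J$, we can write
$$\delta_nG_n=\max_{a\in\mathcal A_n^*}\Big\{\sum_{i\le J}(a_i-\kappa_n/k)X_i^\downarrow+C_n(a)\Big\}$$
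with $C_n(a)$ measurable with respect to $\mathcal R$. The event $\{J\le2r\}$ belongs to $\mathcal R$ and has probability tending to one. On it, (A.13) shows that $G_n$ is nondecreasing in each $X_l$. So is $S_n$.

Let $f_1,f_2$ be bounded nondecreasing Lipschitz functions. Bounded nondecreasing functions of independent variables are nonnegatively correlated [Esary *et al.* (1967)]. Hence, on $\{J\le2r\}$,
$$\mathbb E[f_1(S_n)f_2(G_n)\mid\mathcal R]\ge\mathbb E[f_1(S_n)\mid\mathcal R]\ \mathbb E[f_2(G_n)\mid\mathcal R].$$
Replacing $J$ by $r$ in $S_n$ gives a variable independent of $\mathcal R$. Its $L^1$ distance from $S_n$ is
$$\mathbb E|J-r|\,\mathbb EX_1/\sigma_n=O(\sqrt r\,Q(v)/\sigma_n)\to0$$
by (A.2). It follows that $\mathbb E[f_1(S_n)\mid\mathcal R]\to\mathbb Ef_1(Z)$ in $L^1$. Taking expectations and passing to the limit gives $\operatorname{Cov}(f_1(Z),f_2(G))\ge0$.

If $W$ is integrable, then so is $G$, and truncation gives $\operatorname{Cov}(f_1(Z),G)\ge0$. Thus (A.12) holds again, and (i) follows.

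If $W$ has the law of $Z+\mu$, then (A.12) is a chain of equalities for the strictly convex function $\phi(x)=\sqrt{1+x^2}$. This forces $G=\mathbb EG=\mu$ almost surely, which proves (iii). ■

**Proof of Proposition 2.** The LAWS estimator is the zero of the decreasing function
$$M_n(x)=(1-2p)\sum_i(Y_i-x)_++p\sum_i(Y_i-x),$$
and $\mathbb EM_n(\xi_{\tau_n})=0$. We have $\xi_{\tau_n}\sim s^{-\gamma}q\sim Q(sp)$ and $\delta_n=o(q)$. Fix $z\in\mathbb R$ and put $x_n=\xi_{\tau_n}+z\delta_n$. By Lemma 1(c) and (d),
$$M_n(x_n)-\mathbb EM_n(x_n)=(1-2p)\,\mathbb G_n(x_n)+k(\bar Y-\mathbb EY)=\sigma_n\{Z_n+o_{\mathbb P}(1)\}.$$
Between $\xi_{\tau_n}$ and $x_n$ we have $n\mathbb P(Y>x)\sim sk$ uniformly. Since $\kappa(s+1)=1$,
$$\mathbb EM_n(x_n)=-\int_{\xi_{\tau_n}}^{x_n}\{(1-2p)\,n\mathbb P(Y>x)+k\}\,dx=-z\sigma_n\{1+o(1)\}.$$
Therefore $M_n(\xi_{\tau_n}+z\delta_n)/\sigma_n=Z_n-z+o_{\mathbb P}(1)$. By monotonicity this holds locally uniformly in $z$. The result follows because $(Z_n)$ is tight. ■

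**Proof of Corollary 1.** Apply Theorem 1 with $b_n=\xi_{\tau_n}$. For $s=\gamma^{-1}-1$, the limit in (2) is $2\gamma^3/(1-2\gamma)$. Part (i) then follows from Theorem 1(ii), Theorem 1(iii) and Proposition 2. If $\gamma\ge1/2$, then $\xi_{\tau_n}/\sqrt k=o(\delta_n)$ by Lemma 1(a). A tight subsequence would give $W=0$, contradicting Theorem 1(i). ■

**Proof of Theorem 2.** Convexity of $\Lambda$ gives, for all $g,x\in I$,
$$w(g)s(g)^{-x}=\exp\{\Lambda(g)+\Lambda'(g)(x-g)\}\le e^{\Lambda(x)}, \tag{A.14}$$
with equality at $g=x$. In particular, $w(g)$ is bounded on $\{g:s(g)p<1\}$. The other terms of (3) equal the mean, so $R_p(\widehat F_n)$ is finite. Each term is sublinear in the data, and coherent when $w(g)\le1$. These properties pass to the supremum.

Let $Y$ be as in the statement, and let $F^\circ$ denote either $F$ or $\widehat F_n$. Put
$$e_n(t)=\{\mathrm{ES}_{tp}(F^\circ)-\mathrm{ES}_1(F^\circ)\}/q.$$
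Integrating (A.3) and (A.4) shows that $0\le e_n(t)\le O_{\mathbb P}(1)\,\omega(t)$ uniformly in $t>0$, and that $e_n(t)\xrightarrow{\mathbb P}t^{-\gamma}/(1-\gamma)$ locally uniformly. Split the indices $g$ according to whether $s(g)\in[1/M,M]$, as in the proof of Lemma 3. Using (A.14) with $x=\gamma$ and $x=\gamma\pm2\eta$, we get
$$\sup_{g\in I}\left|w(g)\,e_n(s(g))-\frac{w(g)s(g)^{-\gamma}}{1-\gamma}\right|\xrightarrow{\mathbb P}0. \tag{A.15}$$
Hence $R_p(F^\circ)/q\xrightarrow{\mathbb P}c(\gamma)$. For shifted Pareto laws, this is $\mathcal P(c,I)$.

Suppose that $w(g_n)s(g_n)^{-\gamma}\to e^{\Lambda(\gamma)}$. By (A.14), for small $\eta$ of either sign,
$$\limsup_n\eta\log s(g_n)\le\Lambda(\gamma-\eta)-\Lambda(\gamma).$$
So $s(g_n)\to s$, and then $w(g_n)\to w$. In view of (A.15), there is a sequence $\varepsilon_n\to0$ such that, with high probability, the suprema defining $R_p(F)$ and $R_p(\widehat F_n)$ can both be restricted to
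$$I_n=\{g\in I:\ |s(g)-s|+|w(g)-w|\le\varepsilon_n\}.$$

By the minimization formula of Rockafellar and Uryasev (2002),
$$\mathrm{ES}_{tp}(\widehat F_n)=\min_x\left\{x+\frac{\mathbb E(Y-x)_+}{tp}+\frac{\mathbb G_n(x)}{tk}\right\},$$
and $\mathrm{ES}_{tp}(F)$ is the same minimum without the last term. The two minima are attained at $Y^\downarrow_{\lceil tk\rceil}$ and $Q(tp)$, respectively. Their difference thus lies between the values of $\mathbb G_n/(tk)$ at these two points. By (A.4), both points are $Q(sp)+o_{\mathbb P}(q)$, uniformly in $|t-s|\le\varepsilon_n$. Lemma 1(c) and (d) now give
$$R_p(\widehat F_n)-R_p(F)=\frac{w\sigma_n}{sk}\{Z_n+o_{\mathbb P}(1)\}=\delta_n\{Z_n+o_{\mathbb P}(1)\}.\qquad■$$

**Proof of Corollary 2.** Integrating the uniform second-order inequality of de Haan and Ferreira (2006, Theorem 2.3.9) gives
$$\mathrm{ES}_{tp}(F)/q=t^{-\gamma}/(1-\gamma)+O(|A(1/p)|)$$
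locally uniformly in $t$. Restrict the supremum in (3) to $I_n$, which contains $\gamma$, and use (A.14). This yields
$$R_p(F)/q=c(\gamma)+O(|A(1/p)|+1/q).$$
Corollary 1 and Proposition 3 of DGS give the same expansion for $\mathrm{XES}(\tau_n)/q$. The two centerings therefore differ by $o(q/\sqrt k)$. The limit law follows from Theorem 2, (2) and Table 1, and its optimality from Theorem 1(ii). ■
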